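\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{The Oracle Complexity of Polar Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar deconvolution splits $m$ measurements among $k$ atomic sets, and it reaches each set only by requesting an atom exposed by a given direction. This paper asks how many requests are needed for high accuracy. Methods that treat the sum of the sets as a single atomic set need about $m$ requests per set. We show that, when there are many sets, about $\sqrt m$ per set are sufficient and necessary. For arbitrary compact atomic sets, a randomized algorithm makes $k\sqrt m+\mathrm{poly}(m)$ requests, up to logarithmic factors in $k$, $m$ and the accuracy. Conversely, every randomized algorithm needs on the order of $k\sqrt{m/\log k}$ requests. The algorithm anneals a small random sample of the support functions and evaluates the others at the barycenter of the annealed measure. It minimizes any sum of $k$ nonsmooth convex functions of $m$ variables at the same cost, and so improves on the cutting-plane bound of about $km$ subgradients.
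\end{abstract}

\section{Introduction}

In a demixing problem, a vector $b\in\R^m$ is to be explained as $M(x_1+\dots+x_k)$. The linear map $M:\R^n\to\R^m$ is known, and each signal $x_i$ is built from the atoms of a compact set $\A_i\subset\R^n$ that contains the origin. The size of $x_i$ is measured by the gauge
\[
 \gamma_{\A_i}(x)=\inf\{\tau\ge0\mid x\in\tau\conv\A_i\}.
\]
Fan, Jeong, Joshi and Friedlander~\cite{fan} first minimize the polar convolution of these gauges, which is the gauge of $\A_1+\dots+\A_k$, and then split the minimizer into components. Once their weights are absorbed into the sets, the two stages together solve
\begin{equation}\tag{P}\label{eq:P}
 \min_{x_1,\dots,x_k}\ \max_i\gamma_{\A_i}(x_i)
 \quad\text{s.t.}\quad \Big\|M\sum_i x_i-b\Big\|\le\alpha .
\end{equation}
Let $\opt$ be the optimal value. As in~\cite{fan}, we accept points that are super-optimal and slightly infeasible. An \emph{$\epsilon$-solution} is a tuple with
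\[
 \max_i\gamma_{\A_i}(x_i)\le\opt,\qquad
 \Big\|M\sum_i x_i-b\Big\|\le\alpha+\epsilon .
\]

\subsection{Exposing atoms}

The iteration in~\cite{fan} uses one operation on the atomic sets. Given an index $i$ and a direction $u\in\R^m$, an \emph{oracle call} returns an atom $a\in\A_i$ that maximizes $\ip{Ma}{u}$. Exposed faces add under vector sums, so $k$ calls with a common direction expose an atom of the sum. We call an algorithm \emph{synchronous} if it makes all its calls in such rounds of $k$.

Polar convolution thus turns $k$ sets into one, and a cutting-plane method applied to that one set solves~\eqref{eq:P} with $\tilde O(km)$ calls. Here $\tilde O$ hides powers of $\log(km/\epsilon)$. Yet a solution needs far fewer atoms: by the Shapley--Folkman lemma~\cite{starr}, about $k+m$ are enough. How much is lost by merging the sets? That is, how many atoms must each set be asked for?

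For $k$ larger than a fixed power of $m$, the answer is
\[
 \tilde\Theta(\sqrt m)\ \text{ calls per set},
\]
against $\tilde\Theta(m)$ for synchronous algorithms. No sparsity, incoherence or smoothness is assumed. The regime of many sets and few measurements is not that of the recovery guarantees in~\cite{fan}. It is the usual regime of price-directed decomposition~\cite{dw} and of block-separable learning problems~\cite{bcfw}, where one call may itself be a costly optimization.

\subsection{Related work}

The dual of the problem of projecting onto a sum of sets is the minimization of a sum of support functions, and an exposed atom is a subgradient of one summand. Conditional-gradient methods~\cite{fan,bcfw} and dimension-free methods for nonsmooth finite sums~\cite{ws} have costs polynomial in $1/\epsilon$. For costs logarithmic in $1/\epsilon$, the best general bound known to us is the $\tilde O(km)$ of cutting-plane methods~\cite{nor}. Dong et al.~\cite{dong} reduce it to $\tilde O(\sum_i d_i)$ when summand $i$ depends on $d_i$ coordinates, which is again $\tilde O(km)$ for general summands. Table~\ref{tab} lists these bounds.

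\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Reference & Synchronous & Oracle calls\\
\midrule
Fan et al.~\cite{fan} & yes & $k\cdot\mathrm{poly}(k/\epsilon)$\\
Cutting planes~\cite{nor} & yes & $\tilde O(km)$\\
Dong et al.~\cite{dong} & no & $\tilde O(km)$\\
This paper, upper bound & no & $\tilde O(k\sqrt m+m^{C})$\\
This paper, lower bound & either & $\Omega(k\sqrt{m/\log k})$\\
\bottomrule
\end{tabular}
\medskip
\caption{Oracle bounds for $k$ arbitrary summands in dimension $m$.}
\label{tab}
\end{table}

Related savings are known in other models. Clarkson's algorithm~\cite{clarkson} solves a program with $k\gg m$ constraints in about $m$ passes over them. Lee and Sidford~\cite{ls} solve linear programs in $\tilde O(\sqrt m)$ iterations, but they need the constraints explicitly. Jambulapati et al.~\cite{jlls} use log-concave sampling to sparsify sums of norms, with a number of terms polynomial in the inverse accuracy.

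Several ingredients of our proofs come from earlier work. The cooling rate $1+1/\sqrt m$ is that of Kalai and Vempala~\cite{kv}. Abernethy and Hazan~\cite{ah} identified it with path following for the entropic barrier~\cite{be}, and path following with an unsmoothed term appears in~\cite{tkc}. The telescoping argument in Proposition~\ref{prop:screen} is modeled on the sampling lemma~\cite{clarkson,gw}. That a convex function is nearly affine around a random point was used by Lee, Sidford and Vempala~\cite{lsv}.

Our lower bound hides the links of a chain in unknown summands, following Woodworth and Srebro~\cite{ws} and Carmon et al.~\cite{cjjs}. The latter construction needs dimension about $L^3$ for $L$ links, and ours needs about $L^2$. The set that makes this possible plays a role like that of the wall function of Bubeck et al.~\cite{bjlls} in parallel optimization.

\subsection{Roadmap and contributions}

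Section~\ref{sec:anneal} defines a path of measures in which only some summands are smoothed. Section~\ref{sec:screen} shows that, if these are chosen at random, almost all the others are nearly affine along the path. Sections~\ref{sec:alg} and~\ref{sec:recover} give the algorithm, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the Appendix. The contributions are these.
\begin{itemize}
\item A sum of $k$ arbitrary Lipschitz convex functions on the unit ball of $\R^m$ can be minimized with $\tilde O(k\sqrt m+m^C)$ first-order calls (Theorem~\ref{thm:sum}).
\item Problem~\eqref{eq:P}, including the recovery of every component, can be solved at the same cost (Theorem~\ref{thm:main}).
\item The term $k\sqrt m$ is optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Notation and assumption}

The norm $\|\cdot\|$ is Euclidean, $\B$ is the closed unit ball of $\R^m$, and $\log_+=\max\{0,\log\}$. The letters $C,c$ denote positive absolute constants. A \emph{tangent} of a convex function $f$ at $u$ is an affine minorant that equals $f$ at $u$.

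A probability measure $\pi$ with a density has barycenter $\bar\pi$ and local norm $\|y\|_\pi=\ip{y}{\mathrm{Cov}(\pi)^{-1}y}^{1/2}$. We write $\KL$ for relative entropy and $\TV$ for total variation distance, so that Pinsker's inequality reads $\TV^2\le\KL/2$. The relative entropy of $\pi$ with respect to the uniform measure on $\B$ is $\Ent(\pi)\ge0$.

Only oracle calls are counted. Each oracle breaks ties by a fixed but arbitrary measurable rule. The following assumption fixes the scale of~\eqref{eq:P}, and implies $\|b\|\le2k$.

\begin{assumption}[Normalization]\label{as}
Every atom $a$ satisfies $\|Ma\|\le1$. Moreover $\opt\le1$ and $\alpha\le k$.
\end{assumption}

\section{Annealing part of a sum}\label{sec:anneal}

Until Section~\ref{sec:recover} we study the minimization over $\B$ of
\[
 F=f_0+f_1+\dots+f_k .
\]
The function $f_0$ is known, convex and Lipschitz on $\B$. The functions $f_1,\dots,f_k$ are convex and $1$-Lipschitz on $\R^m$, and a call returns the value and a subgradient of one of them at one point.

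Ordinary annealing samples the density proportional to $e^{-tF}$, and every step of the sampler costs $k$ calls. We put only part of the sum in the exponent. For convex Lipschitz functions $V$ on $\B$ and $H$ on $\R^m$, and a probability measure $\nu$ on $\B$, define
\[
 \Psi_{V,H}(\nu)=\E_\nu V+H(\bar\nu)+\Ent(\nu).
\]

\begin{proposition}[The minimizing measure]\label{prop:min}
The functional $\Psi_{V,H}$ has a unique minimizer $\pi=\pi[V,H]$. Its density is proportional to $e^{\ip{\theta}{u}-V(u)}$ for some $\theta\in-\partial H(\bar\pi)$, so it is log-concave. For every $\nu$,
\begin{equation}\label{eq:growth}
 \Psi_{V,H}(\nu)\ge\Psi_{V,H}(\pi)+\KL(\nu\|\pi).
\end{equation}
\end{proposition}

Although $H$ is not smoothed at all, the measure can be cooled at the usual rate.

\begin{proposition}[Cooling rate]\label{prop:cool}
For every $a>0$,
\[
 \TV\big(\pi[V,H],\,\pi[(1+a)V,(1+a)H]\big)\le a\sqrt m/2 .
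\]
\end{proposition}

The next proposition says that the measure can be sampled, and that it depends only on local values of $H$.

\begin{proposition}[Sampling and locality]\label{prop:sample}
Let $\pi=\pi[V,H]$.
\begin{itemize}
\item[a)] Let $V$ and $H$ be $G$-Lipschitz with $G\ge3$, and let $\delta\in(0,\frac12)$. With $(m\delta^{-1}\log G)^C$ first-order evaluations of $V$ and $H$, one can draw a point whose law is within total variation $\delta$ of $\pi$.
\item[b)] Let $\tilde H$ be convex and Lipschitz, and let $\eta\le\frac1{200}$. Suppose that $|\tilde H(\bar\nu)-H(\bar\nu)|\le\eta$ for every log-concave density $\nu$ on $\B$ with $\TV(\nu,\pi)\le\frac1{10}$. Then $\TV(\pi[V,\tilde H],\pi)\le\sqrt\eta$.
\end{itemize}
\end{proposition}

\section{Screening the remaining summands}\label{sec:screen}

For $R\subseteq\{1,\dots,k\}$ and $t>0$, put
\begin{gather*}
 V_R=f_0+\sum_{i\in R}f_i,\qquad H_R=\sum_{i\notin R}f_i,\\
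 \pi_{t,R}=\pi[tV_R,tH_R].
\end{gather*}
Given $P\ge1$, a \emph{$P$-sample} is a set $R$ drawn as follows: choose $r$ uniformly from $\{0,\dots,\lceil k/P\rceil-1\}$, and then choose $R$ uniformly among the sets of size $r$. Thus $|R|\le k/P$.

\begin{proposition}[Most summands are nearly affine]\label{prop:screen}
Let $F$ be $G$-Lipschitz on $\B$, let $W\ge2+m\log_+(tG)$, and let $0<p\le\frac1{100}$. Suppose that
\[
 \kappa:=\frac{PW}{p^3k}\le1 .
\]
Let $R$ be a $P$-sample and $\pi=\pi_{t,R}$. There is a set $X$ of indices, determined by $R$ and with $\E|X|\le pk$, that has the following property. If $i\notin R\cup X$, and $\ell_i$ is a tangent of $f_i$ at a point $u_0$ with $\|u_0-\bar\pi\|_\pi\le\frac18$, then
\[
 \pi\{\,t(f_i-\ell_i)>\kappa\,\}\le3p .
\]
\end{proposition}

The tolerance $\kappa$ is inversely proportional to $k$. For this reason the sum of the small remainders $f_i-\ell_i$ can be estimated from a subsample whose size depends on $k$ only through logarithms.

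\section{Partial annealing algorithm}\label{sec:alg}

The algorithm follows the measures $\pi_{t_j,R}$ for $t_{j+1}=(1+\frac1{10\sqrt m})t_j$. At each step it replaces $H_R$ by a convex surrogate that is cheap to evaluate. The parameters are fixed in Appendix~\ref{app:sum}.

\medskip\noindent\textbf{Algorithm 1.} Draw a $P$-sample $R$ and set $\tilde H_0=0$. For $j=0,\dots,T-1$, do the following.
\begin{enumerate}
\item \emph{Sample.} Use Proposition~\ref{prop:sample}(a) to draw $N_0+s$ independent points from approximately $\pi[t_jV_R,t_j\tilde H_j]$. Let $u_0$ be the mean of the first $N_0$, and let $u_1,\dots,u_s$ be the rest.
\item \emph{Screen.} For each $i\notin R$, call $f_i$ at $u_0,\dots,u_s$. Let $\ell_i$ be the tangent obtained at $u_0$, and let $D_i=f_i-\ell_i$. The index $i$ is \emph{light} if $t_jD_i(u_l)\le\kappa$ for $l=1,\dots,s$, and \emph{heavy} otherwise. Abort if more than $k/P$ indices are heavy.
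\item \emph{Thin.} If there are $k'$ light indices, draw $i_1,\dots,i_N$ from them uniformly and independently, and set
\[
 \tilde H_{j+1}=\sum_{\text{heavy}}f_i+\sum_{\text{light}}\ell_i+\frac{k'}N\sum_{l=1}^N D_{i_l}.
\]
The last term is omitted if $k'=0$.
\end{enumerate}
Return an approximate sample from $\pi[t_TV_R,t_T\tilde H_T]$.
\medskip

Only the screening step calls every oracle, and it uses logarithmically many points. These few points suffice because a convex set of large log-concave measure contains the barycenter of every nearby log-concave measure.

\begin{theorem}[Finite sums]\label{thm:sum}
Let $f_0$ be $\Gamma$-Lipschitz with $\Gamma\ge k$. Let $\epsilon,\delta\in(0,\frac12)$ and $\Lambda=\log(m\Gamma/(\epsilon\delta))$. There is a randomized algorithm that makes at most
\[
 Ck\sqrt m\,\Lambda^2+(m\Lambda/\delta)^C
\]
calls and, with probability at least $1-\delta$, returns $u\in\B$ with $F(u)\le\min_\B F+\epsilon$.
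\end{theorem}

\section{Recovering the components}\label{sec:recover}

An accurate dual point does not by itself determine the components, because exposed faces change discontinuously with the direction. We therefore shift each support function by its own tiny random vector. All but $\tilde O(m)$ of the shifted functions are then almost affine near the minimizer, and each of those contributes a single atom. The few remaining sets are handled by cutting planes.

\begin{proposition}[Projection onto a sum]\label{prop:proj}
Let $\K_1,\dots,\K_k\subseteq\B$ be nonempty compact convex sets with linear maximization oracles, and let $\|b\|\le2k$. Let $\epsilon,\delta\in(0,\frac12)$ and $\Lambda=\log(km/(\epsilon\delta))$. With $Ck\sqrt m\Lambda^2+(m\Lambda/\delta)^C$ calls one can find, with probability at least $1-\delta$, convex combinations $y_i$ of the answers of oracle $i$ such that
\[
 \Big\|b-\sum_iy_i\Big\|\le\dist\Big(b,\sum_i\K_i\Big)+\epsilon .
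\]
All but $Cm\Lambda$ of the $y_i$ consist of a single answer.
\end{proposition}

A search over the level of the gauge now gives the main result.

\begin{theorem}[Polar deconvolution]\label{thm:main}
Suppose that Assumption~\ref{as} holds. Let $\epsilon\in(0,\frac12)$ and $\Lambda=\log(4km/\epsilon)$. There is a randomized algorithm that makes at most
\[
 Ck\sqrt m\,\Lambda^3+(m\Lambda)^C
\]
oracle calls and returns an $\epsilon$-solution of~\eqref{eq:P} with probability at least $2/3$.
\end{theorem}

\section{Hiding a chain of atoms}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge C$, $\sqrt m\le k\le e^{cm}$ and $\epsilon\le1/(2m)$. Suppose that a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every instance that satisfies Assumption~\ref{as}. Then in the worst case it makes at least
\[
 c\,k\sqrt{m/\log k}
\]
oracle calls. This holds even when $n=m$, $M=\frac12I$ and $\alpha=0$.
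\end{theorem}

In the hard instance, about $\sqrt m$ of the sets contain an extra atom $v_j-v_{j+1}$, where the $v_j$ are random orthonormal vectors. These atoms telescope to the vector $v_1$, which is visible in the data. Each is invisible until $v_j$ is known, and finding its owner then takes order $k$ calls. The atoms are concealed by a small ball common to all the sets. Thin caps are cut from this ball in the directions $\pm v_j$, so that the ball cannot do the work of the chain.

\subsection{Comparison of oracle bounds}

For $k\ge m^C$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to powers of $\log(km/\epsilon)$. Theorem~\ref{thm:main} uses Theorem~\ref{thm:sum} as a black box, with only $\tilde O(k+m^2)$ further calls. Hence the exponent of $m$ in the first term of Theorem~\ref{thm:sum} is also optimal.

An elementary count shows that merging the sets loses a factor of about $\sqrt m$.

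\begin{proposition}[Synchronous algorithms]\label{prop:sync}
Let $k\ge2$, $m\ge4$ and $\epsilon\le1/(2m)$. A synchronous randomized algorithm with the guarantee assumed in Theorem~\ref{thm:lower} makes at least $c\,km/\log m$ calls in the worst case.
\end{proposition}

\section{Looking ahead}

The results concern the number of oracle calls, and Algorithm~1 is not proposed as a practical solver. Its additive term is a polynomial of high degree, which we have not tried to optimize. For $k$ comparable to $m$ the complexity is still open: up to logarithms, it lies between $k\sqrt m$ and $km$.

Two other questions remain. The screening test relies on randomness, and we do not know whether a deterministic algorithm can improve on $km$. The algorithm also gives up the small memory footprint that motivates~\cite{fan}, and we do not know how much storage the rate $k\sqrt m$ requires.

\appendices
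\section{Proofs}

\subsection{Lemmas}

The first lemma collects the results on log-concave measures that we quote. Parts (a) and (b) are in~\cite[Section~5]{lv07}. Part (c) is the combination of the rounding and sampling algorithms of~\cite{lv07,lv06}. We also use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.

\begin{lemma}[Log-concave measures]\label{lem:lv}\leavevmode
\begin{itemize}
\item[a)] A closed halfspace that contains the barycenter of a log-concave density has mass at least $1/e$.
\item[b)] A log-concave density on $\R$ with variance one is bounded by one.
\item[c)] Let $V$ be convex and $G$-Lipschitz on $\B$, with $G\ge3$, and let $\delta\in(0,\frac12)$. With $(m\delta^{-1}\log G)^C$ evaluations of $V$, one can draw a point whose law is within total variation $\delta$ of the density proportional to $e^{-V}$ on $\B$.
\end{itemize}
\end{lemma}

\begin{lemma}[Convex sets of large measure]\label{lem:large}
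Let $\pi$ have a log-concave density, and let $\Sc$ be closed and convex. If $\pi(\Sc)>1-1/e$, then $\bar\pi\in\Sc$. If $\pi(\Sc)\ge0.9$, then $\Sc$ contains every $u$ with $\|u-\bar\pi\|_\pi\le\frac14$.
\end{lemma}

\begin{proof}
The first claim follows from separation and Lemma~\ref{lem:lv}(a). If the second fails, separation gives a linear functional $\ip w\cdot$ of variance one under $\pi$ such that $\ip{w}{u-\bar\pi}<\frac14$ on $\Sc$. By Lemma~\ref{lem:lv}(a,b), the complement of $\Sc$ then has mass at least $1/e-1/4>0.1$.
\end{proof}

The next lemma is the center-of-gravity method with an accuracy certificate in the sense of~\cite{nor}.

\begin{lemma}[Cutting planes]\label{lem:cut}
Let $\Z\subset\R^d$ be a convex body of diameter $D$. Suppose that each submitted point $z_j\in\Z$ is answered by a vector $g_j$ with $\|g_j\|\le G$. One can submit $O(d\log(2+GD/\eta))$ points and then choose convex weights $\lambda_j$ so that
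\begin{equation}\label{eq:cert}
 \sum_j\lambda_j\ip{g_j}{z_j-z}\le\eta\quad\text{for all }z\in\Z .
\end{equation}
This has two consequences.
\begin{itemize}
\item[a)] If $g_j\in\partial F(z_j)$, then $F(\sum_j\lambda_jz_j)\le\min_\Z F+\eta$.
\item[b)] If $\Z=\B$ and $g_j=y_j-b$, where $y_j$ maximizes $\ip{\cdot}{z_j}$ over a compact convex set $\K$, then $\|\sum_j\lambda_jy_j-b\|\le\dist(b,\K)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z_j$ be the centroid of $\{z\in\Z\mid\ip{g_l}{z_l-z}\ge0\ \forall l<j\}$. If some $g_j=0$, give it all the weight. Otherwise each cut multiplies the volume by at most $1-1/e$. Suppose that some $z$ has $\ip{g_j}{z_j-z}>\eta$ for all $j$. Then $z+\rho(\Z-z)$ survives every cut, where $\rho=\min\{1,\eta/(GD)\}$. This is impossible after the stated number of cuts. So $\max_z\min_j\ip{g_j}{z_j-z}\le\eta$, and the minimax theorem gives~\eqref{eq:cert}.

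Part (a) follows from convexity. For (b), note that $\ip{g_j}{z_j}\ge-\dist(b,\K)$, and maximize the left side of~\eqref{eq:cert} over $z\in\B$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:min}}

Let $A(\theta)=\log\E\,e^{\ip\theta u-V(u)}$, with $u$ uniform on $\B$. Let $\pi_\theta$ have density $e^{\ip\theta u-V(u)-A(\theta)}$ with respect to the uniform measure. Then $\nabla A(\theta)=\bar\pi_\theta$, and every $\nu$ satisfies
\begin{equation}\label{eq:gibbs}
 \E_\nu V+\Ent(\nu)=\KL(\nu\|\pi_\theta)+\ip{\theta}{\bar\nu}-A(\theta).
\end{equation}
The conjugate $A^*$ is closed and its domain lies in $\B$, so $A^*+H$ has a minimizer $\mu^*$. Since $H$ is finite, there is $\theta^*\in\partial A^*(\mu^*)$ with $-\theta^*\in\partial H(\mu^*)$. Thus $\pi=\pi_{\theta^*}$ has barycenter $\mu^*$. By~\eqref{eq:gibbs}, $\Psi_{V,H}(\nu)-\Psi_{V,H}(\pi)$ equals
\[
 \KL(\nu\|\pi)+\big[H(\bar\nu)-H(\mu^*)+\ip{\theta^*}{\bar\nu-\mu^*}\big],
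\]
and the bracket is nonnegative. \qed

\subsection{Proof for Proposition~\ref{prop:cool}}

Call the two measures $\pi$ and $\pi'$, with expectations $\E$ and $\E'$ and Lebesgue densities $e^{-U}$ and $e^{-U'}$ on $\B$. Put
\[
 \Delta=\E'V+H(\bar\pi')-\E V-H(\bar\pi).
\]
Apply~\eqref{eq:growth} at each measure, with $\nu$ equal to the other. After the entropy terms are expanded, this gives
\[
 \Delta\ge\E'U-\E U,\qquad -(1+a)\Delta\ge\E U'-\E'U'.
\]
Multiply the first inequality by $1+a$ and add the second. Since $\KL(\pi'\|\pi)=\E'(U-U')$ and $\KL(\pi\|\pi')=\E(U'-U)$, we obtain
\begin{align*}
 \KL(\pi'\|\pi)+\KL(\pi\|\pi')&\le\E'[-a(U-\E U)]\\
 &\le\KL(\pi'\|\pi)+\log\E e^{-a(U-\E U)},
\end{align*}
where the last step is the Donsker--Varadhan inequality.

We bound the final term as in~\cite{fmw}. The perspective $qU(y/q)$ is jointly convex, so by Pr\'ekopa's theorem
\[
 \varphi(q)=\log\int_{q\B}e^{-qU(y/q)}dy=m\log q+\log\int_\B e^{-qU}
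\]
is concave. It has $\varphi(1)=0$ and $\varphi'(1)=m-\E U$. The inequality $\varphi(1+a)\le a\varphi'(1)$ gives
\[
 \log\E e^{-a(U-\E U)}\le m\big(a-\log(1+a)\big)\le ma^2/2 .
\]
Hence $\KL(\pi\|\pi')\le ma^2/2$, and Pinsker's inequality finishes the proof. \qed

\subsection{Proof for Proposition~\ref{prop:sample}}

We keep the notation from the proof for Proposition~\ref{prop:min}.

a) Note that $\|\theta^*\|\le G$. Apply Lemma~\ref{lem:cut} on $\Z=G\B\times\B$ with $\eta=\delta^2/16$. It uses $J=O(m\log(G/\delta))$ points. Answer the point $(\theta_j,\mu_j)$ with
\[
 g_j=(\hat u_j-\mu_j,\ \theta_j+h_j),
\]
where $h_j\in\partial H(\mu_j)$ and $\hat u_j$ is the mean of $N=\lceil\eta^{-1}\log(4J/\delta)\rceil$ independent samples from $\pi_{\theta_j}$. Return a sample from $\pi_{\bar\theta}$, where $\bar\theta=\sum_j\lambda_j\theta_j$. Draw all these samples by Lemma~\ref{lem:lv}(c) with accuracy $\delta/(4JN+4)$. At a cost of $\delta/4$ in total variation, we may treat them as exact.

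Given the past, $\E e^{N\ip{\hat u_j}{\theta^*-\theta_j}}=e^{N(A(\theta^*)-A(\theta_j))}$. By Markov's inequality, with probability at least $1-Je^{-N\eta}\ge1-\delta/4$, every $j$ satisfies
\begin{equation}\label{eq:chernoff}
 \ip{\hat u_j}{\theta_j-\theta^*}\ge A(\theta_j)-A(\theta^*)-\eta .
\end{equation}
For $z=(\theta^*,\mu^*)$, the $j$th inner product in~\eqref{eq:cert} equals
\[
 \ip{\hat u_j-\mu^*}{\theta_j-\theta^*}+\ip{h_j+\theta^*}{\mu_j-\mu^*}.
\]
The second term is nonnegative because $\partial H$ is monotone. By~\eqref{eq:chernoff}, the first is at least $\KL(\pi\|\pi_{\theta_j})-\eta$, since
\[
 \KL(\pi\|\pi_\theta)=A(\theta)-A(\theta^*)-\ip{\mu^*}{\theta-\theta^*}.
\]
This expression is convex in $\theta$, so $\KL(\pi\|\pi_{\bar\theta})\le2\eta$ and $\TV(\pi,\pi_{\bar\theta})\le\delta/4$. The three errors sum to less than $\delta$.

b) Put $\Phi=A^*+H$ and $\tilde\Phi=A^*+\tilde H$. Their minimizers $\mu^*$ and $\tilde\mu$ are barycenters of densities, so they are interior to $\B$. For interior $\mu$ the function $A(\theta)-\ip\theta\mu$ is coercive, so $\mu$ is the barycenter of some $\pi_\theta$, which we call $\pi^\mu$. By~\eqref{eq:gibbs} and~\eqref{eq:growth},
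\begin{equation}\label{eq:phi}
 \Phi(\mu)-\Phi(\mu^*)\ge\KL(\pi^\mu\|\pi).
\end{equation}
If the left side is at most $\frac1{50}$, then $\TV(\pi^\mu,\pi)\le\frac1{10}$, and so $|\tilde\Phi(\mu)-\Phi(\mu)|\le\eta$.

Every $\mu$ on the segment from $\mu^*$ to $\tilde\mu$ has $\tilde\Phi(\mu)\le\tilde\Phi(\mu^*)$. On this segment, therefore, the continuous function $\Phi-\Phi(\mu^*)$ takes no value in $(2\eta,\frac1{50}]$. It vanishes at $\mu^*$, so it is at most $2\eta$ at $\tilde\mu$. Since $\pi^{\tilde\mu}=\pi[V,\tilde H]$, the claim follows from~\eqref{eq:phi} and Pinsker's inequality. \qed

\subsection{Proof for Proposition~\ref{prop:screen}}

Let $\phi(R)=\min\Psi_{tV_R,tH_R}$, and let $u^*$ minimize $F$ on $\B$. By Jensen's inequality, $\phi$ increases with $R$ and is at least $tF(u^*)$. Testing with the uniform measure on $(1-\rho)u^*+\rho\B$, where $\rho=\min\{1,1/(tG)\}$, shows that
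\begin{equation}\label{eq:range}
 tF(u^*)\le\phi(R)\le tF(u^*)+W\quad\text{for all }R .
\end{equation}

\textbf{Step 1: most increments are small.} For $i\notin R$ put $\omega_i=\phi(R\cup\{i\})-\phi(R)\ge0$. Realize $R$ as the set $R_r$ of the first $r$ entries of a random permutation. The next entry is uniform outside $R$, so
\[
 \E\sum_{i\notin R}\omega_i\le k\,\E\big[\phi(R_{r+1})-\phi(R_r)\big]\le\frac{kW}{\lceil k/P\rceil}\le PW .
\]
Here the average over $r$ telescopes and is bounded by~\eqref{eq:range}. The set $X=\{i\notin R\mid\omega_i>p^2\kappa\}$ therefore has $\E|X|\le PW/(p^2\kappa)=pk$.

\textbf{Step 2: a small increment gives a good affine minorant.} Fix $i\notin R\cup X$. Let $\nu=\pi_{t,R\cup\{i\}}$, let $\ell$ be a tangent of $f_i$ at $\bar\nu$, and put $\psi=t(f_i-\ell)\ge0$. Moving $i$ into $R$ increases the functional at $\nu$ by exactly $\E_\nu\psi$. So~\eqref{eq:growth} gives
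\[
 \KL(\nu\|\pi)+\E_\nu\psi\le\omega_i\le p^2\kappa .
\]
The inequalities of Markov and Pinsker, with $\kappa\le1$, yield $\pi\{\psi>p\kappa\}\le2p$.

\textbf{Step 3: the tangent at $u_0$ is almost as good.} By Lemma~\ref{lem:large}, $0\le\psi(u)\le p\kappa$ whenever $\|u-u_0\|_\pi\le\frac18$. The vector $g=t\nabla(\ell_i-\ell)$ is a subgradient of $\psi$ at $u_0$, so $|\ip gy|\le8p\kappa\|y\|_\pi$ for all $y$. Hence $\ip gu$ has standard deviation at most $8p\kappa$ under $\pi$, and
\begin{align*}
 t(f_i-\ell_i)(u)&=\psi(u)-\psi(u_0)-\ip{g}{u-u_0}\\
 &\le\psi(u)+|\ip{g}{u-\bar\pi}|+p\kappa .
\end{align*}
By Step~2 and Chebyshev's inequality, the right side is at most $p\kappa(2+8/\sqrt p)\le\kappa$ outside a set of measure $3p$. \qed

\subsection{Proof for Theorem~\ref{thm:sum}}\label{app:sum}

Add $\frac\epsilon2\|u\|^2$ to $f_0$. Now $f_0$ is $\epsilon$-strongly convex and $F$ is $3\Gamma$-Lipschitz. It suffices to return a point within $\epsilon/(6\Gamma)$ of the new minimizer $u^*$. In this proof, \emph{polynomial} means at most $(m\Lambda/\delta)^C$.

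\textbf{Step 1: parameters.} For an absolute constant $C_0$, define in order
\begin{gather*}
 T=\lceil C_0\sqrt m\Lambda\rceil,\quad \delta_0=\frac{\delta}{7T},\quad s=\Big\lceil10\log\frac k{\delta_0}\Big\rceil,\\
 N_0=\Big\lceil\frac{64m}{\delta_0}\Big\rceil,\quad \delta_1=\frac{\delta_0}{2(N_0+s)},\quad \eta=\delta_1^2,\\
 t_j=\frac\eta k\Big(1+\frac1{10\sqrt m}\Big)^j,\quad W=2+m\log_+(3\Gamma t_T).
\end{gather*}
The numbers $1/\eta$, $1/\delta_0$ and $W$ are at most $(C_0e^\Lambda)^C$, with $C$ independent of $C_0$, whereas $t_T\ge(\eta/k)e^{C_0\Lambda/20}$. We can therefore fix $C_0$ so that
\begin{equation}\label{eq:cold}
 t_T\ge72\,\Gamma^2W/(\epsilon^3\delta_0).
\end{equation}

Every surrogate $\tilde H_j$ is convex and $3k$-Lipschitz, whatever the remaining parameters are. So Proposition~\ref{prop:sample}(a) gives a polynomial bound $P\ge1$ on the total number of evaluations needed to draw $N_0+s$ samples, each with accuracy $\delta_1$. Put $p=\delta_0/(100sP)$ and $\kappa=PW/(p^3k)$. Then $k\kappa$ is polynomial, so there is a polynomial $N$ with
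\begin{equation}\label{eq:N}
 2\Big(1+\frac{16kt_T}{\eta}\Big)^m\exp\Big(-\frac{N\eta^2}{8k^2\kappa^2}\Big)\le\delta_0 .
\end{equation}
If $\kappa>1$, then $k$ is polynomial and Lemma~\ref{lem:cut}(a) already proves the theorem. Otherwise we run Algorithm~1.

\textbf{Step 2: number of calls.} An evaluation of $V_R$ costs at most $k/P$ calls. The tangents are stored, so an evaluation of $\tilde H_j$ costs at most $k/P+N$ calls. Each iteration, and the final sample, thus costs at most $(s+3)k+PN$ calls. Since $s=O(\Lambda)$, the total is as claimed.

\textbf{Step 3: one iteration.} Write $\pi_j=\pi_{t_j,R}$. The invariant is
\begin{equation}\label{eq:inv}
 \TV\big(\pi[t_jV_R,t_j\tilde H_j],\,\pi_j\big)\le\delta_1 .
\end{equation}
It holds for $j=0$ by Proposition~\ref{prop:sample}(b). Indeed, $t_0H_R$ is within $\eta$ of a constant on $\B$, and adding a constant to $\tilde H_0$ does not change the measure.

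When~\eqref{eq:inv} holds, couple the points drawn in iteration $j$ with ideal points that, given the whole past, are independent with law $\pi_j$. The coupling fails with probability at most $2\delta_1(N_0+s)=\delta_0$. The law of the ideal points depends on the past only through $R$. For the iteration run on the ideal points, each of the following events has probability at most $\delta_0$.
\begin{itemize}
\item[i)] $\|u_0-\bar\pi_j\|_{\pi_j}>\frac18$. The square of this norm has mean $m/N_0$, and Markov's inequality applies.
\item[ii)] Event (i) does not occur, but the algorithm aborts. By Proposition~\ref{prop:screen}, the number of heavy indices, counted outside event (i), has mean at most $pk+3psk$. It exceeds $k/P$ with probability at most $4psP$.
\item[iii)] Some light $i$ has $\pi_j(\Sc_i)<0.9$, where $\Sc_i=\{u\in\B\mid t_jD_i(u)\le\kappa\}$. Given $R$ and $u_0$, this has probability at most $k(0.9)^s$.
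\item[iv)] The function $t_{j+1}|\tilde H_{j+1}-H_R|$ exceeds $\eta$ somewhere on $\Sc=\bigcap_{\text{light}}\Sc_i$. At a fixed point of $\Sc$, this function is the deviation of an average of $N$ independent variables with values in $[0,2k\kappa]$. It is also $4kt_T$-Lipschitz. Apply Hoeffding's inequality with deviation $\eta/2$ on an $\eta/(8kt_T)$-net of $\Sc$, and use~\eqref{eq:N}.
\end{itemize}
Suppose that the coupling succeeds and none of these events occurs. Proposition~\ref{prop:cool} gives $\TV(\pi_j,\pi_{j+1})\le\frac1{20}$. So every log-concave density $\nu$ with $\TV(\nu,\pi_{j+1})\le\frac1{10}$ has $\nu(\Sc_i)\ge0.75$ for each light $i$. The sets $\Sc_i$ are closed and convex, and Lemma~\ref{lem:large}, applied to each separately, gives $\bar\nu\in\Sc$. Since event (iv) did not occur, Proposition~\ref{prop:sample}(b) gives~\eqref{eq:inv} for $j+1$.

\textbf{Step 4: the output.} By Step~3, the invariant holds for $j=T$ with probability at least $1-5T\delta_0$. The output can then be coupled with an exact sample $u$ of $\pi_T$, with failure probability at most $\delta_0$. Strong convexity of $V_R$ and of $F$ gives
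\begin{align*}
 \E_{\pi_T}V_R+H_R(\bar\pi_T)&\ge F(\bar\pi_T)+\tfrac\epsilon2\E_{\pi_T}\|u-\bar\pi_T\|^2\\
 &\ge F(u^*)+\tfrac\epsilon2\E_{\pi_T}\|u-u^*\|^2 .
\end{align*}
By~\eqref{eq:range}, the left side is at most $F(u^*)+W/t_T$. So~\eqref{eq:cold} implies that $\|u-u^*\|>\epsilon/(6\Gamma)$ with probability at most $\delta_0$. The total failure probability is at most $(5T+2)\delta_0\le\delta$. \qed

\subsection{Proof for Proposition~\ref{prop:proj}}

Define
\begin{gather*}
 \zeta=\frac{\delta\epsilon^2}{600k^2\sqrt m},\qquad \rho=\frac{\epsilon\zeta}{768k^2m^{5/2}},\\
 \rho_1=\frac{\rho}{16\sqrt m},\qquad \beta=\frac{8km^2\rho^2}{\zeta}.
\end{gather*}
Let $h_i$ be the support function of $\K_i$. Draw independent $z_i\sim\mathcal N(0,\zeta^2I)$, and put
\[
 f_0(u)=2k\|u\|^2-\ip bu,\qquad f_i(u)=h_i(u+z_i).
\]
One oracle call gives the value and a subgradient of $f_i$.

\textbf{Step 1: the shifts are harmless.} The minimizer $u^*$ of $F$ on $\R^m$ satisfies $4ku^*=r^*:=b-\sum_iy_i^*$ for some $y_i^*\in\partial f_i(u^*)\subseteq\K_i$. In particular $u^*\in\B$. For any $y_i\in\K_i$ we have $\ip{y_i^*-y_i}{u^*+z_i}\ge0$. With $r=b-\sum_iy_i$, summation gives $\ip{r-r^*}{r^*}\ge-8k\sum_i\|z_i\|$, and so $\|r^*\|^2\le\|r\|^2+16k\sum_i\|z_i\|$. With probability at least $1-\delta/4$ we have $\sum_i\|z_i\|\le\epsilon^2/(144k)$, and then
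\begin{equation}\label{eq:rstar}
 \|r^*\|\le\dist\Big(b,\sum_i\K_i\Big)+\epsilon/3 .
\end{equation}

\textbf{Step 2: few summands bend near any point.} With $e_l$ the coordinate vectors and $d_l=2\rho\sqrt m\,e_l$, let
\[
 \Delta_i(u)=\sum_{l=1}^m\big[f_i(u+d_l)+f_i(u-d_l)-2f_i(u)\big].
\]
If $\ell$ is a tangent of $f_i$ at $u$, then $0\le f_i-\ell\le\Delta_i(u)$ at the points $u\pm d_l$. The same holds on their convex hull, which contains $u+2\rho\B$.

The Gaussian average of a $1$-Lipschitz function has second directional derivatives at most $1/\zeta$. So $\E\Delta_i(u)\le4m^2\rho^2/\zeta$, and $\Delta_i(u)>\beta$ with probability at most $1/(2k)$, independently for each $i$. For fixed $u$, this happens for at least $J$ indices with probability at most $\binom kJ(2k)^{-J}\le2^{-J}$. Take a $\rho$-net of $\B$ with at most $(3/\rho)^m$ points, and take $J=Cm\Lambda$. With probability at least $1-\delta/4$, every net point has fewer than $J$ such indices.

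\textbf{Step 3: freezing.} By Theorem~\ref{thm:sum} and strong convexity, we can find $\hat u\in\B$ with $\|\hat u-u^*\|\le\rho_1$, with probability at least $1-\delta/4$. Call each $f_i$ at $\hat u$. Let $y_i$ be the subgradient returned, and let $D_i$ be $f_i$ minus the corresponding tangent. Draw $\lceil10\log(4k/\delta)\rceil$ uniform points of $\hat u+\rho\B$, and \emph{freeze} the index $i$ if $D_i\le2\beta$ at all of them.

Let $u$ be a net point within $\rho$ of $\hat u$. If $\Delta_i(u)\le\beta$ and $\|y\|\le\rho$, then
\[
 D_i(\hat u+y)\le f_i(\hat u+y)+f_i(\hat u-y)-2f_i(\hat u)\le2\beta .
\]
So fewer than $J$ indices remain unfrozen. If more remain, the algorithm aborts.

With probability at least $1-\delta/4$, for every frozen $i$ the set $\{D_i\le2\beta\}$ fills at least $0.9$ of $\hat u+\rho\B$. The uniform measure on this ball has covariance $\rho^2I/(m+2)$. By Lemma~\ref{lem:large}, $0\le D_i\le2\beta$ on $\hat u+2\rho_1\B$, and hence on $u^*+\rho_1\B$. Since $y_i^*-y_i\in\partial D_i(u^*)$,
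\[
 \|y_i^*-y_i\|\le2\beta/\rho_1=\epsilon/(3k).
\]

\textbf{Step 4: completion.} Keep the frozen $y_i$, and put $b'=b-\sum_{\text{frozen}}y_i$. The distance from $b'$ to the sum of the unfrozen sets is at most $\|r^*\|+\epsilon/3$. Apply Lemma~\ref{lem:cut}(b) to this sum with $\eta=\epsilon/3$, at a cost of $O(Jm\Lambda)$ calls. Its weights define the remaining $y_i$, and~\eqref{eq:rstar} gives the claim. \qed

\subsection{Proof for Theorem~\ref{thm:main}}

For $\tau\in(0,1]$, apply Proposition~\ref{prop:proj} to $\K_i=\tau M\conv\A_i$ with accuracy $\epsilon/2$. The same convex combinations of atoms give $x_i\in\tau\conv\A_i$. \emph{Accept} $\tau$ if $\|M\sum_ix_i-b\|\le\alpha+\epsilon/2$. If the projection succeeds, every $\tau\ge\opt$ is accepted, and this includes $\tau=1$.

Bisect $[0,1]$ until $\tau_-\le\opt$, $\tau_+$ is accepted, and $\tau_+-\tau_-\le\epsilon/(2k)$. Multiply the tuple found for $\tau_+$ by $\tau_-/\tau_+$. Its gauges are now at most $\opt$, and its misfit has grown by at most $k(\tau_+-\tau_-)\le\epsilon/2$. There are $O(\Lambda)$ projections, so we may take $\delta=c/\Lambda$ in each. \qed

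\subsection{Proof for Theorem~\ref{thm:lower}}

Write $\R^m=\R e_0\oplus\R^d$ with $d=m-1$, and put
\[
 \sigma^2=\frac{4\log(20km^2)}{d},\qquad L=\Big\lfloor\frac1{4\sigma}\Big\rfloor .
\]
The hypotheses give $4\le L\le\min\{k,d\}/2$ and $L\ge c\sqrt{m/\log k}$. We exhibit a random instance on which every deterministic algorithm with at most $kL/128$ calls succeeds with probability less than $1/4$. Averaging over the random choices of a randomized algorithm then proves the theorem.

\textbf{Step 1: the instance.} Let $v_1,\dots,v_L$ be a uniformly random orthonormal family in $\R^d$, and let $v_{L+1}=0$. Independently, let $i_1,\dots,i_L$ be uniformly random distinct indices. Define the \emph{links} $a_j=v_j-v_{j+1}$ and the sets
\[
 \Z_j=\{x\in\R^d\mid\|x\|\le2\sigma,\ |\ip{v_l}{x}|\le2\sigma^2\ \forall l\le j\}.
\]
Put $\A_{i_j}=\Z_L\cup\{e_0,a_j\}$, and put $\A_i=\Z_L\cup\{e_0\}$ for every other $i$. Let $M=\frac12I$, $\alpha=0$ and $b=M((k-L)e_0+v_1)$. The links sum to $v_1$, so $\opt\le1$ and Assumption~\ref{as} holds.

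An oracle considers, in this order, the least-norm maximizer over $\Z_L$, the atom $e_0$, and its link if it has one. It returns the first of these that attains the maximum.

\textbf{Step 2: every solution reveals $v_L$.} In an $\epsilon$-solution, each $x_i$ is a convex combination of a point of $\Z_L$, the atom $e_0$, and possibly a link. Moreover $\sum_ix_i$ is within $1/m$ of $(k-L)e_0+v_1$. The $e_0$-coordinate shows that the total weight on points of $\Z_L$ is at most $L+1\le2L$.

Let $\lambda$ be the weight on $a_L$, and let $v=\sum_jv_j$. Then $\ip{a_j}{v}=0$ for $j<L$ and $\ip{a_L}{v}=1$, while $\ip xv\le2\sigma^2L$ on $\Z_L$. Taking the inner product of $\sum_ix_i$ with $v$ gives
\[
 1-\sqrt L/m\le\lambda+4\sigma^2L^2\le\lambda+\tfrac14 .
\]
So $\lambda\ge\frac12$. Since $\sigma\le\frac1{16}$ and $\|x_{i_L}\|\le\sqrt2$,
\begin{equation}\label{eq:reveal}
 \ip{v_L}{x_{i_L}}\ge\tfrac12-2\sigma^2>\sigma\|x_{i_L}\| .
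\end{equation}

\textbf{Step 3: a simulated run.} We run the algorithm against a simulator that keeps a \emph{stage} $j$, initially $1$. When the algorithm calls oracle $i_j$, the simulator first increases $j$ by one. It then answers the call as if $\Z_L$ were $\Z_j$ and the only links were $a_1,\dots,a_{j-1}$. The simulation stops if $j$ reaches $L$.

Fix all the $v_l$ and the indices $i_1,\dots,i_{j-1}$. The calls made in stage $j$ do not depend on $i_j$ until one of them hits it, and $i_j$ is uniform on at least $k/2$ values. So a stage is completed within $k/32$ calls with probability at most $\frac1{16}$. At most $L/4$ completed stages can be longer than that. Reaching stage $L$ therefore requires at least $L-1-L/4\ge L/2$ short stages. By Markov's inequality, this has probability at most $\frac18$.

\textbf{Step 4: the simulation is faithful.} Let $\Pi_j$ be the projection of $\R^m$ onto the orthogonal complement of $e_0,v_1,\dots,v_j$. Call a vector $w$ \emph{generic at stage $j$} if
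\[
 |\ip{v_l}{w}|\le\sigma\|\Pi_jw\|\quad\text{for all }l>j .
\]
Fix the indices $i_1,\dots,i_L$. The event that a given simulated call is answered at stage $j$, and the direction of the call on that event, depend only on $v_1,\dots,v_j$. Given these vectors, each $v_l$ with $j<l\le L$ is uniform on the unit sphere of a space of dimension at least $d/2$. So the direction fails to be generic with probability at most $2Le^{-d\sigma^2/4}$. The same bound holds for each of the $k$ output vectors at the final stage. There are at most $kL$ vectors in all, so they are all generic with probability at least
\[
 1-2kL^2e^{-d\sigma^2/4}\ge0.9 .
\]

We claim that a generic direction $w$ receives the true answer. The least-norm maximizer $x$ of $\ip w\cdot$ over $\Z_j$ lies in the span of $v_1,\dots,v_j$ and $\Pi_jw$, because projecting onto this span preserves both the objective and the constraints. Genericity gives $|\ip{v_l}{x}|\le\sigma\|x\|\le2\sigma^2$ for $l>j$. Thus $x\in\Z_L$, and $x$ is also the least-norm maximizer over $\Z_L$.

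Next, for $l>j$,
\[
 \ip{a_l}{w}\le2\sigma\|\Pi_jw\|\le\ip xw ,
\]
because $\Z_j$ contains every vector of norm $2\sigma$ in the range of $\Pi_j$. So the true oracle does not return $a_l$. Finally, $a_j$ does not belong to the set being called, by the rule for advancing the stage. This proves the claim.

With probability at least $1-\frac18-\frac1{10}>\frac34$, then, the true run coincides with the simulated run, ends at a stage $j<L$, and has generic outputs. These outputs violate~\eqref{eq:reveal}. \qed

\subsection{Proof for Proposition~\ref{prop:sync}}

Let $d=\lfloor m/2\rfloor$, $M=\frac12I$, $\alpha=0$ and $b=\frac1{2d}\sum_{j\le d}e_j$. For uniformly random signs $\xi_1,\dots,\xi_d$, let $\A_1$ consist of the origin and the vectors $e_j+\xi_je_{d+j}$. Let $\A_2$ consist of the origin and the vectors $\pm e_{d+j}$, and let all other sets be $\{0\}$. Giving weight $1/d$ to each $e_j+\xi_je_{d+j}$ and each $-\xi_je_{d+j}$ shows that $\opt\le1$.

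In an $\epsilon$-solution, coordinate $j\le d$ of $x_1$ is at least $1/d-2\epsilon>0$, so coordinate $d+j$ has sign $\xi_j$. Thus the output determines all the signs. Each round has at most $2d+1$ possible outcomes, so $q$ rounds succeed with probability at most $(2d+1)^q2^{-d}$. Hence $q\ge cm/\log m$, and every round costs $k$ calls. \qed

\end{document}
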